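# A Bounded Span Suffices for a Sharp Trajectory KL Criterion in Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal Policy Optimization (PPO) can be stopped on each batch once the reverse KL divergence between trajectory distributions crosses a threshold. The accuracy of importance sampling, however, is governed by the forward divergence. Bouftini and Benzaouia [2026] bound the ratio of the two by $\frac{1+\epsilon}{1-\epsilon}(1+O(T^{-1/2}))$, where $\epsilon$ is the clipping range and $T$ is the horizon. They assume, among other things, that the policies differ by $O(1/T)$ in KL at every state. We remove this requirement and determine the exact worst-case ratio. It is the root $\Gamma>1$ of
$$\Gamma-\ln\Gamma=\kappa-\ln\kappa+H,$$
where $\kappa\le1+\epsilon/3$ is the known one-step constant and $H$ bounds the span of the forward KL value function. The bound holds at every horizon. For mixing time $\tau$, the worst-case ratio is $1+\Theta(\epsilon\sqrt\tau+\epsilon^2\tau)$. Under the earlier paper's own assumptions it is $\kappa+\Theta(\ln T/T)$, which improves both its constant and its rate. Finally, we prove that $(1+o(1))\ln N/\Gamma$ is the largest threshold that guarantees accurate importance sampling from $N$ trajectories.

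## 1 INTRODUCTION

Trajectories are expensive in reinforcement learning, so policy optimization methods take several gradient steps on each batch. Every step moves the target policy away from the behavior policy that produced the data. Trust region methods limit this drift with a divergence constraint [Schulman et al., 2015], and PPO discourages it by clipping probability ratios [Schulman et al., 2017]. In both cases one must decide when a batch has been used up.

Bouftini and Benzaouia [2026] approach this decision through importance sampling. Reweighting trajectories requires a sample size roughly exponential in the forward KL divergence [Chatterjee and Diaconis, 2018]. That divergence is an expectation under the target policy, while the batch directly estimates the reverse one. Their main theorem converts between the two and yields the stopping threshold $\frac{1-\epsilon}{1+\epsilon}\ln(N/c_0)$.

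Three questions remain. The theorem is asymptotic and covers only updates that vanish at every state, so it does not say what happens for other updates. It does not say whether the factor $\frac{1-\epsilon}{1+\epsilon}$ is the right one. It also does not guarantee that an estimate is accurate below the threshold.

In this work, we answer all three. We treat the per-state forward KL as a reward and study its value function. The span of this function measures how much future divergence the target policy can gain by steering toward particular states. Together with the clipping range, it determines the worst-case ratio exactly.

Our contributions are the following:

- We prove a non-asymptotic comparison of the two trajectory divergences, with the optimal constant for every clipping range and every span (Theorem 2).
- Under a subset of the earlier assumptions, we reduce the constant from $\frac{1+\epsilon}{1-\epsilon}\ge1+2\epsilon$ to $\kappa\le1+\epsilon/3$, and the error from $T^{-1/2}$ to $\ln T/T$. Both are optimal (Theorem 3).
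- We prove a logarithmic scaling law that is sufficient for importance sampling and has a matching converse (Theorem 4).
- We determine the dependence on the mixing time (Theorem 5) and give a bound for policies with unbounded ratios (Proposition 1).

## 2 BACKGROUND AND NOTATION

Consider an episodic Markov decision process (MDP) with horizon $T$ and standard Borel state and action spaces. The behavior policy $\pi$ and the target policy $\pi'$ are mutually absolutely continuous at each state. Starting from the same initial distribution, they induce trajectory laws $P$ and $Q$. We call an MDP together with a horizon and two such policies an *instance*. Write
$$r_t:=\frac{\pi'(a_t\mid s_t)}{\pi(a_t\mid s_t)},\qquad W:=\frac{dQ}{dP}=\prod_{t<T}r_t,$$
$$F:=D_{\rm KL}(Q\|P),\qquad R:=D_{\rm KL}(P\|Q).$$
Thus $F$ is the forward divergence and $R$ is the reverse divergence.

Let $\varphi(x):=x\ln x-x+1$ and $\psi(x):=x-1-\ln x$. The per-state forward and reverse divergences are $k(s):=\mathbb E_\pi[\varphi(r)\mid s]$ and $k^-(s):=\mathbb E_\pi[\psi(r)\mid s]$. We assume $d:=\sup_sk(s)<\infty$, which is automatic when the ratios are bounded. By the chain rule,
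$$F=\mathbb E_Q\sum_{t<T}k(s_t),\qquad R=\mathbb E_P\sum_{t<T}k^-(s_t).$$

**Definition 1.** *The forward KL value function is $V_t(s):=\mathbb E_Q[\sum_{j=t}^{T-1}k(s_j)\mid s_t=s]$, with $V_T=0$. The* KL span *of an instance is $\max_t(\sup_sV_t(s)-\inf_sV_t(s))$.*

**Definition 2.** *Let $K$ be the state transition kernel under $\pi'$, and let $\beta_j:=\sup_{s,s'}D_{\rm TV}(K^j(s,\cdot),K^j(s',\cdot))$. The* mixing time *of an instance is $\sum_{j=0}^{T-1}\beta_j$.*

The mixing time never exceeds $T$. The function $K^jk$ oscillates by at most $d\beta_j$, so an instance with mixing time at most $\tau$ has
$$\text{KL span}\le d\tau. \tag{1}$$
In particular, the span can stay bounded while $F$ and $R$ grow linearly in $T$.

Fix $\epsilon\in(0,1)$ and put $b:=1+\epsilon$. For $c\in[0,1]$, let $\pi_c\propto\pi^{1-c}(\pi')^c$, and let $p^t_c$ be the law of $s_t$ under $\pi_c$. The earlier result uses four assumptions.

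**Assumption 1.** The ratios lie in $[1-\epsilon,1+\epsilon]$ at every state and action.

**Assumption 2.** There are $C_\alpha$ and $\rho\in(0,1)$ such that, under each $\pi_c$, we have $|\Pr(E\cap E')-\Pr(E)\Pr(E')|\le C_\alpha\rho^j$ for all $j\ge1$, $E\in\sigma(s_0,\dots,s_t)$ and $E'\in\sigma(s_{t+j},\dots)$.

**Assumption 3.** (a) $\sup_sk^-(s)\le C_{\max}R/T$. (b) For all $c$, $\sup_tD_{\rm TV}(p^t_c,p^t_0)\le L\sup_sD_{\rm TV}(\pi_c(\cdot\mid s),\pi(\cdot\mid s))$.

**Assumption 4.** $T\to\infty$ with $R=O(1)$ and the constants above fixed.

**Theorem 1** (Bouftini and Benzaouia, 2026, Theorem 3 and Eq. 64)**.** *Under Assumptions 1–4,*
$$F\le\frac{1+\epsilon}{1-\epsilon}\Big(1+O(T^{-1/2})\Big)R.$$

Their stopping threshold is the value of $R$ at which this bound ensures
$$F\le\ln(N/c_0), \tag{2}$$
where $N$ is the number of trajectories and $c_0\in(0,1]$. Our proofs do not use Theorem 1.

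Two constants will recur:
$$\kappa:=\frac{\varphi(b)}{\psi(b)}=\frac{(1+\epsilon)\ln(1+\epsilon)-\epsilon}{\epsilon-\ln(1+\epsilon)},\qquad I_\epsilon:=\frac{\varphi(1+\epsilon)+\varphi(1-\epsilon)}2.$$
Under Assumption 1, convexity of $\varphi$ and the bound $\varphi(x)\le(x-1)^2$ give $d\le I_\epsilon\le\epsilon^2$.

## 3 METHODOLOGY

### 3.1 CONSTRUCTION OF THE OPTIMAL CONSTANT

For a single decision, the best ratio of forward to reverse KL is $\kappa$ [Sason and Verdú, 2016]. Over a trajectory, the two divergences also average over different state distributions. Our main result gives the exact cost of that difference.

For $H\ge0$, let $\Gamma=\Gamma(\epsilon,H)$ be the unique solution in $[\kappa,\infty)$ of
$$\Gamma-\ln\Gamma=\kappa-\ln\kappa+H. \tag{3}$$

**Theorem 2.** *Let $\epsilon\in(0,1)$ and $H\ge0$.*

*(i) Every instance with ratios at most $1+\epsilon$ and KL span at most $H$ satisfies*
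$$F\le\Gamma(\epsilon,H)\,R.$$

*(ii) For every $\Gamma_0\in(0,\Gamma(\epsilon,H))$, there are a finite MDP and policies satisfying Assumption 1 with the following properties. Both state chains are irreducible, the KL span is at most $H$ at every horizon, and $F/T\to\bar F$ and $R/T\to\bar R$ with $\bar F>\Gamma_0\bar R>0$.*

Part (i) uses neither Assumptions 2–4 nor the lower clipping bound. Its proof rests on two lemmas. The first is the known one-step comparison.

**Lemma 1** (cf. Sason and Verdú, 2016, Theorem 6)**.** *We have $1<\kappa\le1+\epsilon/3$, and $\varphi\le\kappa\psi$ on $(0,b]$.*

The second supplies a potential that accounts for future divergence. Put $Y:=\Gamma/\kappa$ and define
$$h(z):=\begin{cases}0,&0<z\le1,\\ \Gamma-\Gamma/z-\ln z,&1\le z\le Y,\\ H,&z\ge Y,\end{cases}$$
$$g(z):=\int_1^zh(x)\,dx,\qquad G(v):=\max_{1\le y\le Y}\{yv-g(y)\}. \tag{4}$$
Equation (3) says exactly that $h$ is continuous at $Y$.

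**Lemma 2.** *If random variables $r\in(0,b]$ and $U\in[0,H]$ satisfy $\mathbb Er=1$, then*
$$G\big(\mathbb E[\varphi(r)+rU]\big)\le\Gamma\,\mathbb E\psi(r)+\mathbb EG(U).$$

The argument of $G$ on the left is a Bellman backup under the target policy, while the right side involves only the behavior policy. The inequality therefore telescopes along behavior trajectories.

The extremal instances explain the form of (3). The likelihood ratio performs a random walk with tiny steps between $1$ and $Y$, and the full clipping range is used only at the top of the walk. All proofs are in Appendix A.

### 3.2 THE LONG-HORIZON REGIME

Convexity of $x-\ln x$ in (3) gives $\Gamma\le\kappa+\frac{\kappa}{\kappa-1}H$. Suppose that the mixing time is bounded and Assumption 3(a) holds. Then (1) and Theorem 2 give $F\le(\kappa+O(R/T))R$, even when $R$ is unbounded.

Assumption 2 is weaker than a bounded mixing time, since it permits slow mixing from unlikely states. In the setting of Theorem 1, this costs exactly one logarithm.

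**Theorem 3.** *(i) Suppose that Assumptions 1 and 3(a) hold, that Assumption 2 holds for $\pi'$ alone, and that $R\le\delta_0$. There is $C=C(\epsilon,C_\alpha,\rho,C_{\max},\delta_0)$ such that, for all $T\ge2$,*
$$F\le\Big(\kappa+C\,\frac{\ln T}T\Big)R.$$

*(ii) For each $\epsilon$, there is a family of instances satisfying all of Assumptions 1–4 with $R\to\psi(b)$ and*
$$\frac FR=\kappa+(\kappa\epsilon+o(1))\frac{\ln T}T.$$

The term $T^{-1/2}$ disappears because the two sources of asymmetry compete. Ratios close to $1$ can shift the state distribution by order $T^{-1/2}$, but they leave slack in Lemma 1. That slack absorbs the shift.

### 3.3 PRACTICAL ADVANTAGES

By Theorem 2, the stopping rule $R\le\ln(N/c_0)/\Gamma(\epsilon,H)$ ensures (2) at every horizon. Under Assumption 1, a bound $\tau$ on the mixing time allows the choice $H=I_\epsilon\tau$. In the setting of Theorem 1, Theorem 3 permits a larger threshold than before, by 41% at $\epsilon=0.2$. Table 1 lists the coefficients.

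| $\epsilon$ | Theorem 1, $T\to\infty$ | Theorem 3, $T\to\infty$ | Theorem 2, $\tau=10$ | Theorem 2, $\tau=100$ |
|---|---|---|---|---|
| 0.05 | 0.90 | 0.98 | 0.86 | 0.63 |
| 0.10 | 0.82 | 0.97 | 0.74 | 0.42 |
| 0.15 | 0.74 | 0.95 | 0.64 | 0.30 |
| 0.20 | 0.67 | 0.94 | 0.56 | 0.22 |

Table 1: **Coefficient of $\ln(N/c_0)$ in the stopping threshold.** The last two columns show $1/\Gamma(\epsilon,I_\epsilon\tau)$ and need neither Assumption 3 nor Assumption 4.

## 4 RESULTS

### 4.1 SCALING LAW

Condition (2) controls only the mean of $\ln W$ under $Q$, whereas an accuracy guarantee needs its upper tail. The span controls the tail as well. Write $Z:=\sum_{t<T}k(s_t)$.

**Lemma 3.** *If the KL span is at most $H$, then for every real $a$ with $aH<1$,*
$$\ln\mathbb E_Qe^{aZ}\le\frac{aF}{1-aH}.$$

For independent trajectories $\omega_1,\dots,\omega_N\sim P$, let $\hat I_N(f):=\frac1N\sum_jW(\omega_j)f(\omega_j)$. Call an instance *$(N,\eta)$-accurate* if
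$$\mathbb E|\hat I_N(f)-\mathbb E_Qf|\le\eta\|f\|_{L^2(Q)}\quad\text{for every }f\in L^2(Q).$$
When $f$ is the sum of the advantages of $\pi$ along the trajectory, $\mathbb E_Qf$ is the policy improvement [Kakade and Langford, 2002].

**Theorem 4.** *Fix $\epsilon,\eta\in(0,1)$ and $H\ge0$, and put $x:=2\ln(3/\eta)$.*

*(i) An instance with ratios at most $1+\epsilon$ and KL span at most $H$ is $(N,\eta)$-accurate whenever*
$$\ln N\ge x+\Big(\sqrt{\Gamma R}+\sqrt{(2H+4)x}\Big)^2.$$

*(ii) Let $\delta^*(N)$ be the supremum of those $\delta$ for which every instance satisfying Assumption 1, with KL span at most $H$ and $R\le\delta$, is $(N,\eta)$-accurate. Then*
$$\lim_{N\to\infty}\frac{\delta^*(N)}{\ln N}=\frac1{\Gamma(\epsilon,H)}.$$

The failure above the threshold is complete. In the instances used for part (ii), the estimate of the constant function $1$ tends to $0$ in probability.

### 4.2 DEPENDENCE ON THE MIXING TIME

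Let $\Lambda(\epsilon,\tau)$ be the supremum of $F/R$ over instances with $R>0$ that satisfy Assumption 1 and have mixing time at most $\tau$.

**Theorem 5.** *For all $\epsilon\in(0,1)$ and $\tau\ge2$,*
$$1+\frac{\epsilon\sqrt\tau+\epsilon^2\tau}{20}\le\Lambda(\epsilon,\tau)\le\Gamma(\epsilon,I_\epsilon\tau)\le1+2(\epsilon\sqrt\tau+\epsilon^2\tau).$$
*For fixed $\epsilon$, we have $\Lambda(\epsilon,\tau)/(I_\epsilon\tau)\to1$ as $\tau\to\infty$.*

The worst-case ratio therefore stays bounded exactly when $\epsilon=O(\tau^{-1/2})$. If nothing is known about the dynamics, the upper bounds apply with $\tau=T$.

### 4.3 ABLATION OF THE ASSUMPTIONS

Distinct Gaussian policies never satisfy Assumption 1. A bounded span still gives a comparison for them.

**Proposition 1.** *Every instance with KL span at most $H$ and $R<\infty$ satisfies*
$$\sqrt F\le\sqrt{\mathbb E_PZ}+\sqrt{HR}.$$
*If $\pi$ and $\pi'$ are Gaussian with equal covariance at each state, then $F\le(1+\sqrt H)^2R$.*

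The quantity $\mathbb E_PZ$, like $R$, is an expectation under the behavior policy. In the other direction, Assumption 3(a) cannot simply be deleted from Theorem 1, and Assumption 2 cannot take the place of the span.

**Proposition 2.** *For every $\epsilon,\rho\in(0,1)$, the ratio $F/R$ is unbounded over instances satisfying Assumptions 1 and 2 with $C_\alpha=1$.*

## 5 RELATED WORK

**Comparing the two divergences.** The question and Assumptions 1–4 are due to Bouftini and Benzaouia [2026]. The constant $\kappa$ is due to Sason and Verdú [2016]. Applied to whole trajectories, their inequality gives the ratio $\varphi(b^T)/\psi(b^T)\sim T\ln(1+\epsilon)$. Theorem 2 gives a horizon-free constant for a bounded span. With no mixing at all, it still lowers the growth rate from $\ln(1+\epsilon)$ to $I_\epsilon\approx\epsilon^2/2$.

**Bellman functions.** Proving a sharp inequality by constructing a potential is the Bellman function method of harmonic analysis. The closest work of this kind is Beznosova and Reznikov [2011], on $A_\infty$ and $L\log L$ weights. In our terms, they bound the forward divergence sharply when the reverse divergence is bounded on every subinterval, and roots of $x-\ln x=\text{const}$ appear in their constants. Their hypothesis bounds the total divergence. Ours bounds only the span of the forward value function, and (3) also accounts for jumps of the likelihood ratio.

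**Sample sizes and trust regions.** Chatterjee and Diaconis [2018] show that about $e^F$ samples are necessary and sufficient when $\ln W$ concentrates under $Q$. The truncation steps in the proof of Theorem 4 follow theirs. Lemma 3 adapts the lemma of Khas'minskii [1959], with the span in place of the supremum. Li et al. [2025] bound the error of the surrogate objective over long horizons using token-level and sequence-level divergences, which is a different question from comparing $F$ with $R$.

## 6 DISCUSSION AND LIMITATIONS

We have determined how much forward divergence a reverse KL budget can hide, and with it the leading constant of the logarithmic stopping threshold. For uniformly small updates the clipping range matters less than was previously known. For general updates it enters through the product $\epsilon^2\tau$.

There are three limitations. First, Theorems 2–5 assume bounded ratios, as Theorem 1 does, and the clipped loss does not enforce such a bound [Wang et al., 2020]. Proposition 1 avoids this assumption, but we do not claim that its constant is optimal. Second, the span is not directly observable and must be bounded, for example through (1). Third, Theorem 4 concerns the population value of $R$ and a target policy chosen independently of the batch. It is a worst-case guarantee for estimation and does not predict which threshold maximizes returns on a benchmark.

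## A PROOF OF THEOREMS AND LEMMAS

The value function satisfies $F=\mathbb EV_0(s_0)$ and the Bellman equation
$$V_t(s)=\mathbb E_P[\varphi(r_t)+r_tV_{t+1}(s_{t+1})\mid s_t=s]. \tag{5}$$
Put $m_t:=\inf_sV_t(s)$ and $U_t:=V_t-m_t$. Since $\varphi\ge0$ and $\mathbb E_P[r_t\mid s_t]=1$, equation (5) gives $m_t\ge m_{t+1}$. If the span is at most $H$, then $0\le U_t\le H$.

Our examples have two actions. A state has *type $(p,p')$* if the first action has probability $p$ under $\pi$ and $p'$ under $\pi'$. We use two kinds of state repeatedly.

- A state of type $(p,bp)$ satisfies Assumption 1 for small $p$, and
$$k=p\varphi(b)+O(p^2),\qquad k^-=p\psi(b)+O(p^2). \tag{6}$$
- For $1<q\le b$, a *$q$-walk state* $i$ has type $(\frac1{1+q},\frac q{1+q})$. Its first action leads to $i+1$ and its second to $i-1$. The ratios are $q$ and $1/q\ge1-\epsilon$, and $k=k^-=\frac{q-1}{q+1}\ln q$.

### Proof of Lemma 1

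Taylor's formula gives $\varphi(b)=\int_1^b(b-x)x^{-1}dx$ and $\psi(b)=\int_1^b(b-x)x^{-2}dx$. So $\kappa$ is the mean of $x$ under the density on $(1,b)$ proportional to $(b-x)x^{-2}$. This mean exceeds $1$. Removing the decreasing factor $x^{-2}$ can only raise it, and gives $1+\epsilon/3$.

Let $D:=\kappa\psi-\varphi$. Then $D(1)=D'(1)=D(b)=0$ and $D''(x)=(\kappa-x)/x^2$. Thus $D$ is convex, and hence nonnegative, on $(0,\kappa]$. On $[\kappa,b]$ it is concave with nonnegative endpoint values. ∎

### Proof of Lemma 2

On $(1,Y)$ we have $h'(z)=(\Gamma-z)/z^2\ge0$. Hence $h$ is continuous and nondecreasing, and it maps $[1,Y]$ onto $[0,H]$. For $u\in[0,H]$, the concave function $z\mapsto zu-g(z)$ therefore attains its maximum over $(0,\infty)$ within $[1,Y]$. This gives
$$zu\le g(z)+G(u)\qquad(z>0,\ 0\le u\le H). \tag{7}$$

Define the $C^1$ function $\Phi(z):=z\ln z+\Gamma\ln z+g(z)$. On $[1,Y]$,
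$$\Phi'(z)=\ln z+1+\Gamma/z+h(z)=\Gamma+1.$$
So $\Phi$ agrees there with an affine function $\ell$, which is its tangent at each point of $[1,Y]$. For $y\in[1,Y]$ and $x>0$, expanding $\Phi(yx)-\Phi(y)-\Phi'(y)y(x-1)$ gives
$$\Phi(yx)-\ell(yx)=y\varphi(x)-\Gamma\psi(x)+g(yx)-g(y)-yh(y)(x-1). \tag{8}$$

We claim that $\Phi\le\ell$ on $(0,bY]$. On $(0,1)$ this holds because $\Phi''(z)=(z-\Gamma)/z^2<0$. For $z=Yx$ with $x\in[1,b]$, apply (8) with $y=Y$. The last three terms cancel, since $g$ is affine on $[Y,\infty)$. What remains is $Y(\varphi(x)-\kappa\psi(x))$, which is nonpositive by Lemma 1. This proves the claim.

Consequently (8) is nonpositive for all $y\in[1,Y]$ and $x\in(0,b]$. Applying (7) with $z=yr$, we obtain
$$y(\varphi(r)+rU)-g(y)\le y\varphi(r)+g(yr)-g(y)+G(U)\le\Gamma\psi(r)+yh(y)(r-1)+G(U).$$
Take expectations, use $\mathbb Er=1$, and maximize over $y\in[1,Y]$. ∎

### Proof of Theorem 2

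**Part (i).** By (4), $G(0)=0$, and $G(v+\Delta)\ge G(v)+\Delta$ for $\Delta\ge0$. In particular, $G(v)\ge v$ for $v\ge0$. Equation (5) can be written as
$$U_t(s)+m_t-m_{t+1}=\mathbb E_P[\varphi(r_t)+r_tU_{t+1}(s_{t+1})\mid s_t=s].$$
Apply $G$ to both sides and use Lemma 2:
$$G(U_t(s))+m_t-m_{t+1}\le\Gamma k^-(s)+\mathbb E_P[G(U_{t+1}(s_{t+1}))\mid s_t=s].$$
Now average under $P$ and sum over $t<T$. Since $U_T=0$ and $m_T=0$,
$$F=m_0+\mathbb EU_0(s_0)\le m_0+\mathbb EG(U_0(s_0))\le\Gamma R.$$

**Part (ii).** If $H=0$, take a single state of type $(p,bp)$ with $p$ small, and use (6).

If $H>0$, choose $H'\in(0,H)$ with $\Gamma':=\Gamma(\epsilon,H')>\Gamma_0$. Let $n$ be large and put $q:=(\Gamma'/\kappa)^{1/n}$. The states are $0,\dots,n$, and the process starts at $0$.

- At state $0$ the policies agree. The process moves to $1$ with probability $\nu$ and otherwise stays.
- States $1,\dots,n-1$ are $q$-walk states.
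- State $n$ has type $(p,bp)$, and both actions lead to $n-1$. We choose $p$ so that $k(n)=\kappa(q-1)-\ln q$.

The required value of $k(n)$ is positive and asymptotic to $(\kappa-1)(q-1)$ as $n\to\infty$. By continuity and (6), such a $p$ exists with $p\to0$, and $k^-(n)\sim(1-1/\kappa)(q-1)$. Assumption 1 holds for large $n$.

*The ratio.* Let $\sigma$ be the hitting time of $0$. Starting from $i$, put $u_i:=\mathbb E_Q\sum_{t<\sigma}k(s_t)$ and $w_i:=\mathbb E_P\sum_{t<\sigma}k^-(s_t)$. Then
$$u_i=\Gamma'(1-q^{-i})-i\ln q,\qquad w_i=i\ln q-\gamma(q^i-1),$$
where $\gamma$ is defined by $\ln q-\gamma q^n(1-1/q)=k^-(n)$.

To verify these formulas, it suffices to check the first-step equations, whose solutions are unique. Both expressions vanish at $0$. At a walk state under $Q$, $q^{-i}$ has zero drift and $i\ln q$ has drift $k(i)$. At a walk state under $P$, $q^i$ has zero drift and $i\ln q$ has drift $-k^-(i)$. At the top, $u_n-u_{n-1}=k(n)$ and $w_n-w_{n-1}=k^-(n)$ by the choices of $p$ and $\gamma$.

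As $n\to\infty$, we have $\gamma q^n\to1/\kappa$, so $\gamma\to1/\Gamma'$. Therefore
$$\frac{u_1}{w_1}\to\frac{\Gamma'-1}{1-1/\Gamma'}=\Gamma'.$$
Fix $n$ with $u_1/w_1>\Gamma_0$. Both chains are irreducible, and the renewal-reward theorem gives
$$\bar F=\frac{u_1}{1/\nu+\mathbb E_Q[\sigma\mid s_0=1]},\qquad\bar R=\frac{w_1}{1/\nu+\mathbb E_P[\sigma\mid s_0=1]}.$$
Hence $\bar F>\Gamma_0\bar R>0$ for all small $\nu>0$.

*The span.* Let $v_j(i)$ be the expected sum of $k$ over $j$ steps from $i$ under $Q$, so that $V_t=v_{T-t}$. Let $M:=\max_i\mathbb E_Q[\sigma\mid s_0=i]$, which does not depend on $\nu$. The sequence $u_i$ increases to $u_n=H'$. The strong Markov property and monotonicity in $j$ then give $v_j(i)\le H'+v_j(0)$.

Starting from $0$, the probability of being away from $0$ at any given time is at most
$$\nu\sum_{l\ge0}Q(\sigma>l\mid s_0=1)\le\nu M.$$
Thus $v_{j+1}(0)-v_j(0)\le d\nu M$, and
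$$v_j(i)\ge\mathbb E_Q[v_{(j-\sigma)_+}(0)\mid s_0=i]\ge v_j(0)-d\nu M^2.$$
The span is at most $H'+d\nu M^2$ at every horizon, and this is at most $H$ for small $\nu$. ∎

### Proof of Theorem 3

**Part (i).** We may assume $R>0$ and $C_\alpha\ge1$. Below, $C$ denotes positive constants that depend only on the listed parameters and may change from line to line. Put $\bar d:=\kappa C_{\max}R/T\le C/T$. By Lemma 1, both $k$ and $k^-$ are at most $\bar d$.

*Decomposition.* Let $X_t:=V_{t+1}(s_{t+1})-\mathbb E_QV_{t+1}(s_{t+1})$. By (5) and $\mathbb E_Pr_t=1$,
$$\mathbb E_PV_t(s_t)-\mathbb E_PV_{t+1}(s_{t+1})=\mathbb E_P[\varphi(r_t)+(r_t-1)X_t].$$
Summing over $t$, with $D=\kappa\psi-\varphi\ge0$, gives
$$F-\kappa R=\sum_{t<T}\mathbb E_P[(r_t-1)X_t-D(r_t)].$$
Since $D''(1)=\kappa-1>0$, there is $\theta=\theta(\epsilon)>0$ such that $D(x)\ge\theta(x-1)^2$ for $|x-1|\le\theta$. Let $E_t:=\{|r_t-1|>\theta\}$. Off $E_t$, completing the square bounds the integrand by $X_t^2/(4\theta)$. On $E_t$, it is at most $|X_t|$. Therefore
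$$F-\kappa R\le\sum_{t<T}\Big(\frac{\mathbb E_PX_t^2}{4\theta}+\mathbb E_P[|X_t|\mathbf 1_{E_t}]\Big). \tag{9}$$
Moreover, $\psi(x)\ge(x-1)^2/8$ on $(0,2]$, so $P(E_t)\le C\bar d$.

*Tails under $Q$.* For $x>0$, let $E:=\{X_t>x\}\in\sigma(s_{t+1})$, and suppose $q:=Q(E)>0$. Write $k=\int_0^{\bar d}\mathbf 1\{k>z\}\,dz$ and apply Assumption 2 to each level set:
$$xq\le\mathbb E_Q[X_t\mathbf 1_E]=\sum_{j=0}^{T-t-2}\operatorname{Cov}_Q(\mathbf 1_E,k(s_{t+1+j}))\le\bar d\sum_{j\ge0}\min(q,C_\alpha\rho^j).$$
Splitting the last sum at $j=\lceil\ln(C_\alpha/q)/\ln(1/\rho)\rceil$ bounds it by $Cq(1+\ln(1/q))$. Hence $q\le e^{1-x/(C\bar d)}$. The same argument applies to $-X_t$.

*Tails under $P$.* We have $1/x=2-x+(x-1)^2/x$, and $(x-1)^2/x\le C\psi(x)$ on $[1-\epsilon,1+\epsilon]$. So $\mathbb E_P[1/r_t\mid s_t]\le1+C\bar d$, and
$$\mathbb E_QW^{-2}=\mathbb E_PW^{-1}\le(1+C\bar d)^T\le C.$$
Cauchy–Schwarz gives $P(E)\le C\sqrt{Q(E)}$ for every event $E$. Thus $P(|X_t|>x)\le Ce^{-x/(C\bar d)}$.

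*Conclusion.* Integrating the tail gives $\mathbb E_PX_t^2\le C\bar d^2$ and
$$\mathbb E_P[|X_t|\mathbf 1_{E_t}]\le C\int_0^\infty\min\big(\bar d,e^{-x/(C\bar d)}\big)dx\le C\bar d^2\ln(e+1/\bar d).$$
Since $T\bar d=\kappa C_{\max}R$, inequality (9) yields $F-\kappa R\le CR\,\bar d\ln(e+1/\bar d)$. The function $x\ln(e+1/x)$ is increasing and $\bar d\le C/T$, which proves (i).

**Part (ii).** Let $T$ be large, $p:=1/T$ and $\ell:=\lceil\ln T\rceil$. The states are $*,0,1,\dots,\ell$.

- The initial state $*$ has type $(\frac12,\frac{1+\sqrt p}2)$, and both actions lead to $0$.
- State $0$ has type $(p,bp)$. Its first action leads to $\ell$ and its second to $0$.
- Each state $i\in\{1,\dots,\ell\}$ has type $(2p,2bp)$, and both actions lead to $i-1$.

*The ratio.* Under $\pi_c$, the first action at $0$ has some probability $x_c\in[p,bp]$. Then $\Pr(1\le s_t\le\ell)=x_c\sum_{j=1}^{\min(t,\ell)}\Pr(s_{t-j}=0)$. This is at most $x_c\ell$, and for $t>\ell$ it is at least $x_c\ell(1-x_c\ell)$. So the expected time spent in $\{1,\dots,\ell\}$ is $(1+o(1))\ell$ under $P$ and $(b+o(1))\ell$ under $Q$. Both divergences at $*$ are $O(p)$. By (6),
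$$F=\varphi(b)\big(1+(b+o(1))p\ell\big),\qquad R=\psi(b)\big(1+(1+o(1))p\ell\big).$$
This gives the stated ratio. It also gives Assumptions 3(a) and 4, since $\sup k^-=O(p)$. Assumption 1 holds for large $T$.

*Assumption 2.* Let $\beta_j^c$ be the coefficients of Definition 2 for $\pi_c$, and put $\zeta:=2bp\ell$. From any state, the chain is at $0$ after $\ell$ steps with probability at least $1-bp\ell$. Submultiplicativity gives $\beta_j^c\le\zeta^{\lfloor j/\ell\rfloor}$.

For $E,E'$ as in Assumption 2, let $w(s):=\Pr(E'\mid s_t=s)$, and let $\tilde s_t$ be an independent copy of $s_t$. By the Markov property,
$$|\operatorname{Cov}(\mathbf 1_E,\mathbf 1_{E'})|\le\mathbb E|w(s_t)-w(\tilde s_t)|\le\min\{\beta_j^c,\Pr(s_t\ne\tilde s_t)\}\le\zeta^{\max(1,\lfloor j/\ell\rfloor)}\le\zeta^{j/(2\ell)}.$$
For large $T$ we have $\zeta\le e^{-\ell/2}$, so this is at most $e^{-j/4}$.

*Assumption 3(b).* The log-odds of $\pi_c$ are affine in $c$. For large $T$, their total change is at most $1$ at state $0$ and lies in $[2\sqrt p,1]$ at $*$. The logistic function has derivative at most $bp$ on the first range and at least $1/8$ on the second. Hence $x_c-p\le bpc$ and $D_{\rm TV}(\pi_c(\cdot\mid*),\pi(\cdot\mid*))\ge c\sqrt p/4$.

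The state kernels of $\pi_c$ and $\pi$ differ only at $0$. Telescoping the difference of their powers gives
$$D_{\rm TV}(p^t_c,p^t_0)\le(x_c-p)\sum_{j\ge0}\beta_j^0\le2bpc\ell\le c\sqrt p/4$$
for large $T$. So Assumption 3(b) holds with $L=1$. ∎

### Proof of Lemma 3

Put $\theta:=a/(1-aH)$. Then $1+\theta H=1/(1-aH)>0$, and the derivative of $u\mapsto\ln(1+\theta u)$ lies in $[a,\theta]$ on $[0,H]$. We show by backward induction that
$$\mathbb E_Q\Big[\exp\Big(a\sum_{j=t}^{T-1}k(s_j)\Big)\Bigm|s_t=s\Big]\le e^{\theta m_t}(1+\theta U_t(s)). \tag{10}$$
This is trivial for $t=T$. Assume it for $t+1$, and put $u:=\mathbb E_Q[U_{t+1}(s_{t+1})\mid s_t=s]\in[0,H]$ and $\Delta:=m_t-m_{t+1}\ge0$. The left side of (10) is at most $e^{ak(s)+\theta m_{t+1}}(1+\theta u)$.

Since $U_t(s)-u=k(s)-\Delta$, the mean value theorem gives $\xi\in[a,\theta]$ with
$$\ln(1+\theta U_t(s))-\ln(1+\theta u)=\xi(k(s)-\Delta)\ge ak(s)-\theta\Delta.$$
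This proves (10). Averaging at $t=0$ gives $\mathbb E_Qe^{aZ}\le e^{\theta m_0}(1+\theta\,\mathbb EU_0(s_0))\le e^{\theta F}$. ∎

### Proof of Theorem 4

**Part (i).** Put $B:=2H+4$. For $\lambda\in(0,1/B)$, let $\nu:=2\lambda$ and $a:=\nu/(1-2\nu)$, so that $aH<1$.

On $(0,b]$, the second derivative of $y^{1+\nu}$ is $\nu(1+\nu)y^{\nu-1}\le\nu e^{2\nu}/y\le a\varphi''(y)$. Hence
$$y^{1+\nu}\le1+(1+\nu)(y-1)+a\varphi(y).$$
It follows that $\mathbb E_Q[r_t^\nu\mid s_t]=\mathbb E_P[r_t^{1+\nu}\mid s_t]\le e^{ak(s_t)}$, and so $\mathbb E_Q[W^\nu e^{-aZ}]\le1$. By Cauchy–Schwarz and Lemma 3,
$$\mathbb E_QW^\lambda\le(\mathbb E_Qe^{aZ})^{1/2}\le\exp\Big(\frac{\lambda F}{1-B\lambda}\Big).$$
Let $z:=(\sqrt F+\sqrt{Bx})^2$. If $F>0$, Markov's inequality with $\lambda=(1-\sqrt{F/z})/B$ gives
$$Q(W>e^z)\le\exp\big(-(\sqrt z-\sqrt F)^2/B\big)=e^{-x}.$$
If $F=0$, then $W=1$ and the same bound holds.

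By Theorem 2 and the hypothesis, $N\ge e^{z+x}$. Split $f$ according to whether $W\le e^z$. The estimator of the first part is unbiased, with variance at most $e^z\|f\|^2_{L^2(Q)}/N\le e^{-x}\|f\|_{L^2(Q)}^2$. The second part has mean absolute error at most
$$2\,\mathbb E_Q[|f|\mathbf 1\{W>e^z\}]\le2e^{-x/2}\|f\|_{L^2(Q)}.$$
The total error is at most $3e^{-x/2}\|f\|_{L^2(Q)}=\eta\|f\|_{L^2(Q)}$.

**Part (ii).** Part (i) gives $\liminf\delta^*(N)/\ln N\ge1/\Gamma$.

For the converse, fix $\Gamma_0\in(0,\Gamma)$ and take the MDP of Theorem 2(ii). Choose $\theta$ and $\gamma$ with $1/\bar F<\theta<1/(\Gamma_0\bar R)$ and $1<\gamma<\theta\bar F$. Set $T:=\lfloor\theta\ln N\rfloor$. Then $R\le(\ln N)/\Gamma_0$ for large $N$.

The ergodic theorem for finite Markov chains gives $T^{-1}\ln W\to\bar F$ in $Q$-probability, so $Q(W\le N^\gamma)\to0$. By Markov's inequality, all $N$ sampled weights are at most $N^\gamma$ except with probability at most $N^{1-\gamma}$. When they are, $\hat I_N(1)$ equals $\hat I_N(\mathbf 1\{W\le N^\gamma\})$, which is nonnegative with mean $Q(W\le N^\gamma)$.

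Thus $\hat I_N(1)\to0$ in probability, and the instance is not $(N,\eta)$-accurate for large $N$. Hence $\limsup\delta^*(N)/\ln N\le1/\Gamma_0$. Let $\Gamma_0\uparrow\Gamma$. ∎

### Proof of Theorem 5

**Upper bounds.** Theorem 2 and (1) give $\Lambda\le\Gamma(\epsilon,I_\epsilon\tau)$. By (3),
$$\psi(\Gamma(\epsilon,I_\epsilon\tau))=\psi(\kappa)+I_\epsilon\tau\le\epsilon^2/18+\epsilon^2\tau\le2\epsilon^2\tau.$$
For $y\ge0$, the inequality $e^y\ge1+y+y^2/2$ gives $\psi(1+y+y^2/2)\ge y^2/2$. Take $y=2\epsilon\sqrt\tau$ and use that $\psi$ increases on $[1,\infty)$. Equation (3) also gives $\Gamma(\epsilon,H)/H\to1$ as $H\to\infty$.

**Lower bound.** Let $0$ be an absorbing state at which the policies agree, and let $1,2,\dots$ be $b$-walk states. Start at $1$. Independently replace each transition, with probability $1/\tau$, by a reset to $0$. With $\gamma:=1-1/\tau$, we have $\beta_j\le\gamma^j$, so the mixing time is at most $\tau$.

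Let $\sigma$ be the hitting time of $0$ for the walk without resets, and put $z:=\mathbb E_Q\gamma^\sigma$. Conditioning on the first step gives $(1+b)z=\gamma(1+bz^2)$. Every path from $1$ to $0$ has likelihood ratio $1/b$, so $\mathbb E_P\gamma^\sigma=bz$.

Under either policy, the expected time before absorption is $(1-\mathbb E\gamma^\sigma)/(1-\gamma)$. Until then, $k=k^-$ is constant. Therefore, as $T\to\infty$,
$$\frac FR\to\frac{1-z}{1-bz}=:1+x,\qquad x=\frac{\epsilon z}{1-bz}.$$
The equation for $z$ gives $(1-z)(1-bz)=(1+b)z/(\tau-1)$. Hence
$$\frac{x(bx+\epsilon)}{1+x}=\frac{\epsilon^2z}{(1-z)(1-bz)}=\frac{\epsilon^2(\tau-1)}{2+\epsilon}\ge\frac{\epsilon^2\tau}6.$$
The left side is at most $2x$, so $x\ge\epsilon^2\tau/12$. It is also at most $2x^2+\epsilon x$, which forces $x\ge\epsilon\sqrt\tau/8$ because $\frac1{32}+\frac18<\frac16$. Together these give $20x\ge\epsilon\sqrt\tau+\epsilon^2\tau$.

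**The limit $\tau\to\infty$.** Modify the last example in two ways, keeping the resets at every transition. Add an initial state of type $(p,bp)$ whose first action leads to $1$ and whose second leads to $0$. Replace state $m:=\lceil\sqrt\tau\rceil$ by a state of type $(\frac12,\frac b2)$ that is left only by a reset. Then $k(m)=I_\epsilon$. Let $T\to\infty$.

Under $Q$, the walk from $1$ without resets reaches $m$ before $0$ with probability at least $1-1/b$. Its mean exit time is $O(m)$, so a reset intervenes with probability $o(1)$ as $\tau\to\infty$. The mean stay at $m$ is $\tau$. Thus $F\ge(p\epsilon-o(1))I_\epsilon\tau$.

Under $P$, the walk from $1$ lasts at most $\frac{b+1}{b-1}$ steps on average, so it contributes at most $\ln b$. It reaches $m$ with probability at most $b^{1-m}=o(1/\tau)$. By (6),
$$R\le p\psi(b)+p\ln b+O(p^2)+o(1)=p\epsilon+O(p^2)+o(1).$$
Letting $\tau\to\infty$ and then $p\to0$ gives $\liminf\Lambda/(I_\epsilon\tau)\ge1$. ∎

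### Proof of Proposition 1

We use the Donsker–Varadhan change of measure. For $\lambda>0$, Jensen's inequality and Lemma 3 give
$$-\lambda\mathbb E_PZ-R\le\ln\mathbb E_P[We^{-\lambda Z}]=\ln\mathbb E_Qe^{-\lambda Z}\le-\frac{\lambda F}{1+\lambda H}.$$
Hence $F\le(1+\lambda H)(\mathbb E_PZ+R/\lambda)$. The infimum of the right side over $\lambda>0$ is $(\sqrt{\mathbb E_PZ}+\sqrt{HR})^2$. For Gaussians with equal covariance, $k=k^-$, so $\mathbb E_PZ=R$. ∎

### Proof of Proposition 2

By Theorem 5, there are instances satisfying Assumption 1 with arbitrarily large $F/R$. Take one, with horizon $\ell$. Record the time in the state, and at time $\ell$ move to a new absorbing state where the policies agree. Start in this instance with probability $\rho^\ell$, and otherwise start in the absorbing state.

For every $T\ge\ell$, both divergences are multiplied by $\rho^\ell$, so their ratio is unchanged. Under every policy, the state sequence stays at the absorbing state with probability $1-\rho^\ell$. The covariances in Assumption 2 are therefore at most $\rho^\ell\le\rho^j$ for $j\le\ell$, and they vanish for $j>\ell$. ∎
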